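\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{obs}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calD}{\mathscr{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hatu}{\hat u}
\newcommand{\hatX}{\hat X}

\title{A short proof of the maximum principle for stochastic Volterra equations with time-changed L\'evy noise}
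\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Di Nunno and Giordano gave a sufficient maximum principle, under Arrow's concavity condition, for Volterra dynamics driven by time-changed L\'evy noise. We prove it, in its setting of smooth and square integrable coefficients, from the It\^o isometry and the ordinary product rule. The point is that the state and the adjoint process become absolutely continuous curves in $L^2(P)$ once their future noise is added to them. No transformation rule, It\^o formula, representation theorem or separation theorem is needed. The driver of the adjoint equation is a Fr\'echet derivative, which we identify with its gradient among adapted processes. An example shows that the theorem is false if the derivative is instead evaluated on the constant path, as in some of the original computations. When the first variation exists and is suitably integrable, the same identity gives the necessary principle.
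\end{abstract}

\section{Introduction}
The growth of a harvested population depends on its past as well as on its present size, and random shocks to it tend to come in clusters. With such models in view, Di Nunno and Giordano \cite{DG} consider the controlled dynamics
\begin{equation}\label{state}
X(t)=X_0+\int_0^t b(t,s,\lambda_s,u(s),X(s-))\,ds+\int_0^t\!\!\int_\R\kappa(t,s,z,\lambda_s,u(s),X(s-))\,\mu(dsdz),
\end{equation}
where $\mu$ is a L\'evy noise run on a random clock with rate $\lambda$. The aim is to maximize
\begin{equation}\label{J}
J(u)=\E\Big[\int_0^TF(t,\lambda_t,u(t),X(t))\,dt+G(X(T))\Big]
\end{equation}
over controls that are predictable for the filtration $\bbF$ of the noise. Their main result \cite[Theorem 3.7]{DG} is a verification theorem: a control that maximizes the conditional Hamiltonian is optimal, provided that $G$ and the maximized Hamiltonian are concave in the state. The Hamiltonian is built from the solution $(p,q)$ of a backward stochastic differential equation (BSDE) and from the non-anticipating derivative of $p$.

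The proof in \cite{DG} adapts those of Agram and {\O}ksendal \cite{AO} and of Di Nunno and Sjursen \cite{DS}. The state is first written as a semimartingale by Protter's transformation rule \cite{Pr}, under a Lipschitz condition on $\partial_t\kappa$. Then come the It\^o product formula with jumps, a duality formula drawn from an integral representation theorem, and a separating hyperplane argument. The differential form of the state is also the starting point in \cite{AOY} and in the recent work \cite{DNY,KA} on equations with delay.

A second line of work, begun by Yong \cite{Yo}, takes a backward Volterra equation as the adjoint. Hamaguchi \cite[Section 2]{Ha} points out that It\^o's formula can then be avoided. The sufficient principle stated there concerns Brownian noise and a different, jointly convex Hamiltonian, built from the martingale representation of the adjoint process at every time. To reach the theorem of \cite{DG} along that line one would still have to translate between the two adjoint equations and treat Arrow's condition.

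Our approach works directly with $(p,q)$. We add to $p$ and to $X$ the noise that is still to come:
\[
p(t)+\int_t^T\!\!\int_\R q(s,z)\,\mu(dsdz),\qquad X(t)+\int_t^T\!\!\int_\R\kappa(s,s,z)\,\mu(dsdz).
\]
Both expressions are absolutely continuous in $t$ with values in $L^2(P)$, so the ordinary product rule applies. Their derivatives are adapted, hence orthogonal to the added terms. The It\^o correction appears as the boundary term at $t=0$. This one computation replaces the transformation rule, its Lipschitz condition and the It\^o formula. Concavity at three collinear points then replaces the separation argument.

Several ingredients are classical. Duality between a state and an adjoint It\^o process goes back to Bismut \cite{Bi}, and the splitting of a kernel into its diagonal value and an increment is the one used in \cite{Pr}. For Arrow's condition see \cite{SS}. The way we use it is the familiar envelope argument for a concave function that touches a differentiable minorant; compare \cite{BS}.

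One point in the statement has to be made precise. The Hamiltonian depends on the whole past of the state, and \cite{DG} takes its derivative in the Fr\'echet sense as the driver of the BSDE. That derivative is a linear functional on paths, whereas a driver is a real process. The last step of the proof in \cite{DG} equates the functional applied to $X-\hatX$ with the driver multiplied by $X-\hatX$, under $\E\int_0^T\cdot\;dt$. We therefore take as driver the adapted process that has this property, namely the gradient \eqref{grad}. Up to a conditional expectation it has the form of the driver in \cite{AO}; see also \cite{GM} for general dependence on the past. The computations in \cite[Sections 4 and 5]{DG} use instead the value of the functional on the constant path $1$. We do not prove the theorem with that driver, because it is then false.

Section 2 collects the facts we need about the noise. Section 3 contains the proof of the sufficient principle, and Section 4 derives the necessary principle from the same lemma. Section 5 solves an example that separates the two drivers.

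\section{The noise and the adjoint of the It\^o integral}
Fix a complete probability space $(\Omega,\F,P)$ and $T<\infty$. Let $\lambda=(\lambda^B,\lambda^H)$ be a pair of non-negative processes in $L^1(dt\times dP)$, and let $\nu$ be a measure on $\R_0=\R\setminus\{0\}$ with $\int z^2\nu(dz)<\infty$. Put
\[
\ell_t(dz):=\lambda^B_t\delta_0(dz)+\lambda^H_t\nu(dz),\qquad \Lambda(dtdz):=\ell_t(dz)\,dt.
\]
Conditionally on the $\sigma$-algebra $\F^\Lambda$ generated by $\Lambda$, the noise $\mu$ is the sum of a centered Gaussian measure on $[0,T]\times\{0\}$ and an independent centered Poisson measure on $[0,T]\times\R_0$, and has variance measure $\Lambda$. We write $\bbF=\{\F_t\}$ for the right-continuous filtration generated by $\mu$, and $\bbG=\{\calG_t\}$ for its enlargement $\calG_t=\F_t\vee\F^\Lambda$. The measure $\Lambda$ is $\bbF$-adapted \cite[Section 2.2]{DS}, and we take an $\bbF$-predictable version of $\lambda$. All random fields are taken jointly measurable.

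Let $\calI$ be the Hilbert space of $\bbG$-predictable fields with inner product $\langle\phi,\psi\rangle_\calI=\E\iint\phi\psi\,d\Lambda$, and let $I(\phi)=\iint\phi\,d\mu$. We use only the following properties, which come with the construction of the It\^o integral. The map $I:\calI\to L^2(P)$ is a linear isometry, and for all $t\in[0,T]$,
\begin{equation}\label{orth}
I(\phi\one_{[0,t]})\in L^2(\calG_t),\qquad I(\phi\one_{(t,T]})\perp L^2(\calG_t).
\end{equation}

\begin{defin}
The \emph{non-anticipating derivative} is the adjoint operator $\calD:=I^*$. Thus $\|\calD\|\le1$ and
\begin{equation}\label{dual}
\E[\zeta I(\phi)]=\langle\calD\zeta,\phi\rangle_\calI,\qquad \zeta\in L^2(P),\ \phi\in\calI.
\end{equation}
\end{defin}

\begin{obs}
This is the operator of \cite{DE,DG}. It is defined there as the limit of
\[
\varphi_n=\sum_k\frac{\E[\zeta\mu(\Delta_{nk})\,|\,\calG_{s_{nk}}]}{\E[\Lambda(\Delta_{nk})\,|\,\calG_{s_{nk}}]}\,\one_{\Delta_{nk}}
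\]
along refining partitions into cells $\Delta_{nk}=(s_{nk},t_{nk}]\times B_{nk}$ that generate the Borel sets. Take $\phi=\eta\one_{\Delta_{nk}}$ in \eqref{dual}, with $\eta$ bounded and $\calG_{s_{nk}}$-measurable. This shows that $\varphi_n$ is the orthogonal projection of $I^*\zeta$ on the closed span of such fields. These spans increase with $n$ and have dense union, so $\varphi_n\to I^*\zeta$.
\end{obs}

We call a curve $f$ in a Hilbert space a \emph{primitive} if $f(t)=f(0)+\int_0^tf'(r)\,dr$ with $f'$ square integrable. In an $L^2$ space this integral may be computed pointwise. A bounded linear operator $A$ maps $f$ to a primitive with derivative $Af'$. Two primitives satisfy the ordinary product rule
\begin{equation}\label{product}
\langle f(T),k(T)\rangle=\langle f(0),k(0)\rangle+\int_0^T\big(\langle f'(t),k(t)\rangle+\langle f(t),k'(t)\rangle\big)dt,
\end{equation}
as one sees by cutting $\int_0^T\!\int_0^T\langle f'(r),k'(t)\rangle\,drdt$ along the diagonal.

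\section{A sufficient maximum principle without It\^o's formula}
From now on we suppress the arguments $\lambda$ and $\omega$. As in \cite{DG}, the control set $\calU\subseteq\R$ is closed and convex, and $b,\kappa$ are $\bbF$-predictable in $s$ and $C^2$ in $(t,x)$. The reward $F$ is $\bbF$-adapted, $G$ is $\F_T$-measurable, and both are $C^1$ in $x$. The set $\calA^\bbF$ of \emph{admissible controls} consists of the $\calU$-valued $\bbF$-predictable $u$ for which \eqref{state} has a unique c\`adl\`ag $\bbF$-adapted solution $X$ and
\[
\E\Big[\int_0^T|F(t,u(t),X(t))|\,dt+|G(X(T))|+|\partial_xG(X(T))|^2\Big]<\infty.
\]
The set $\calA^\bbG$ is defined in the same way with $\bbG$. Under $dt$ and $\Lambda$ we need not distinguish $X(t-)$ from $X(t)$.

\begin{defin}
An \emph{$L^2$-kernel} is a pair of fields $a(t,s)$, $\gamma(t,s,z)$, $0\le s\le t\le T$, which are $\bbG$-predictable in $s$, are $C^1$ in $t$, and satisfy
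\begin{gather*}
\E\int_0^T\Big(a(s,s)^2+\int_\R\gamma(s,s,z)^2\ell_s(dz)\Big)ds<\infty,\\
\E\int_0^T\!\!\int_0^t\Big(|\partial_ta(t,s)|^2+\int_\R|\partial_t\gamma(t,s,z)|^2\ell_s(dz)\Big)dsdt<\infty.
\end{gather*}
The process \emph{generated} by the kernel is $Y(t)=\int_0^ta(t,s)\,ds+\int_0^t\!\int_\R\gamma(t,s,z)\,\mu(dsdz)$.
\end{defin}
\noindent Given the second bound, the first just says that $a(T,\cdot)$ and $\gamma(T,\cdot)$ are square integrable.

For adjoint variables $(p,q)$ and numbers $v\in\calU$, $\xi\in\R$, set
\begin{align*}
H_0(t,v,\xi)&:=F(t,v,\xi)+b(t,t,v,\xi)\,p(t)+\int_\R\kappa(t,t,z,v,\xi)\,q(t,z)\,\ell_t(dz),\\
h(t,s,v,\xi)&:=\partial_tb(t,s,v,\xi)\,p(t)+\int_\R\partial_t\kappa(t,s,z,v,\xi)\,\calD_{s,z}p(t)\,\ell_s(dz).
\end{align*}
Let $\Xi_S$ denote the set of measurable paths with values in $S$. The Hamiltonian of \cite{DG} is
\begin{equation}\label{ham}
\calH(t,u,x):=H_0(t,u_t,x_t)+\int_0^th(t,s,u_s,x_s)\,ds,\qquad u\in\Xi_\calU,\ x\in\Xi_\R.
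\end{equation}
The conditional Hamiltonian $\calH^\bbF$ is obtained by replacing $p(t)$, $q(t,z)$ and $\calD_{s,z}p(t)$ with their conditional expectations given $\F_t$.

The setting of \cite{DG} is that of square integrable coefficients and derivatives, Fr\'echet differentiable in the path. We use these standing assumptions in the following form.
\begin{itemize}
\item[(H1)] Along every admissible pair $(u,X)$, both $(b,\kappa)$ and $(\partial_xb,\partial_x\kappa)$ are $L^2$-kernels.
\item[(H2)] $\calH$ and $\calH^\bbF$ can be differentiated in $x$, in c\`adl\`ag directions, under the integral signs.
\end{itemize}

Fix an admissible pair $(\hatu,\hatX)$. Write $\partial_xH_0(t)$ and $\partial_xh(t,s)$ for $H_0$ and $h$ with $F,b,\kappa$ replaced by their $x$-derivatives along this pair. The Fr\'echet derivative of \eqref{ham} is the functional
\[
\partial_x\calH(t)[y]=\partial_xH_0(t)\,y(t)+\int_0^t\partial_xh(t,s)\,y(s)\,ds,
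\]
and its \emph{gradient} is the process
\begin{equation}\label{grad}
\nabla_x\calH(s):=\partial_xH_0(s)+\E\Big[\int_s^T\partial_xh(t,s)\,dt\,\Big|\,\calG_s\Big].
\end{equation}
By Fubini's theorem,
\begin{equation}\label{riesz}
\E\int_0^T\partial_x\calH(t)[y]\,dt=\E\int_0^T\nabla_x\calH(t)\,y(t)\,dt
\end{equation}
for every $\bbG$-adapted $y$ such that $\partial_xH_0(t)y(t)$ and $\partial_xh(t,s)y(s)$ are integrable. The adjoint equation is
\begin{equation}\label{bsde}
p(t)=\partial_xG(\hatX(T))+\int_t^T\nabla_x\calH(s)\,ds-\int_t^T\!\!\int_\R q(s,z)\,\mu(dsdz).
\end{equation}
Solutions are meant in the usual $L^2$ sense, as in \cite[Section 4]{DS}: $p$ is $\bbG$-adapted, $q\in\calI$, and the driver is in $L^2(dt\times dP)$.

For such a solution $p(t)$ is bounded in $L^2(P)$, so $\calD p(t)$ is bounded in $\calI$. By (H1) and the Cauchy--Schwarz inequality, $H_0$ and $h$ are then integrable along every admissible pair. So is $\partial_xh$, and by \eqref{grad} so is $\partial_xH_0$. In particular \eqref{riesz} holds for all bounded adapted $y$, and this property determines $\nabla_x\calH$.

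All the stochastic analysis of the paper is in the next lemma.

\begin{lema}\label{key}
Let $Y$ be generated by an $L^2$-kernel $(a,\gamma)$. Let $p$ be $\bbG$-adapted and satisfy
\[
p(t)=p(T)+\int_t^Tg(s)\,ds-I(q\one_{(t,T]}),\qquad t\in[0,T],
\]
with $p(T)\in L^2(P)$, $q\in\calI$ and a $\bbG$-adapted $g\in L^2(dt\times dP)$. Then
\begin{multline}\label{identity}
\E\Big[p(T)Y(T)+\int_0^Tg(t)Y(t)\,dt\Big]=\E\int_0^T\Big\{\Big(a(t,t)+\int_0^t\partial_ta(t,s)\,ds\Big)p(t)\\
+\int_\R\gamma(t,t,z)\,q(t,z)\,\ell_t(dz)+\int_0^t\!\!\int_\R\partial_t\gamma(t,s,z)\,\calD_{s,z}p(t)\,\Lambda(dsdz)\Big\}dt.
\end{multline}
\end{lema}

\begin{proof}
Put $\gamma_t(s,z):=\gamma(t\vee s,s,z)$ for $s,t\in[0,T]$. Then $t\mapsto\gamma_t$ is a primitive in $\calI$, with derivative $\gamma'_t=\partial_t\gamma(t,\cdot)\one_{[0,t]}$. Define
\begin{align*}
R(t)&:=p(t)+I(q\one_{(t,T]})=p(T)+\int_t^Tg(s)\,ds,\\
Z(t)&:=Y(t)+I(\gamma_0\one_{(t,T]})=\int_0^ta(t,s)\,ds+I(\gamma_t).
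\end{align*}
Since $I$ is bounded, both are primitives in $L^2(P)$, with
\[
R'(t)=-g(t),\qquad Z'(t)=a(t,t)+\int_0^t\partial_ta(t,s)\,ds+I(\gamma'_t).
\]
These derivatives are $\calG_t$-measurable. By \eqref{orth} they are orthogonal to $R(t)-p(t)$ and to $Z(t)-Y(t)$. At the endpoints we have $R(T)Z(T)=p(T)Y(T)$ and, by \eqref{orth} and the isometry,
\[
\E[R(0)Z(0)]=\E\big[(p(0)+I(q))\,I(\gamma_0)\big]=\langle q,\gamma_0\rangle_\calI.
\]
The product rule \eqref{product} therefore reads
\[
\E[p(T)Y(T)]=\langle q,\gamma_0\rangle_\calI+\int_0^T\E\big[p(t)Z'(t)-g(t)Y(t)\big]dt.
\]
This is \eqref{identity}, because $\E[p(t)I(\gamma'_t)]=\langle\calD p(t),\gamma'_t\rangle_\calI$.
\end{proof}

\begin{teo}[Sufficient maximum principle with respect to $\bbF$]\label{suff}
Assume (H1) and (H2). Let $\hatu\in\calA^\bbF$ have state $\hatX$, let $(p,q)$ solve \eqref{bsde}, and put
\[
\calH^*(t,x):=\sup_{v\in\Xi_\calU}\calH^\bbF(t,v,x).
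\]
Suppose that, for almost every $(t,\omega)$,
\begin{itemize}
\item[(i)] $G$ is concave;
\item[(ii)] $x\mapsto\calH^*(t,x)$ is concave;
\item[(iii)] $\calH^*(t,\hatX)=\calH^\bbF(t,\hatu,\hatX)$.
\end{itemize}
Then $J(u)\le J(\hatu)$ for all $u\in\calA^\bbF$.
\end{teo}

\begin{proof}
Let $v\in\Xi_\calU$, let $y$ be a c\`adl\`ag path, and let $\varepsilon>0$. The path $\hatX$ is the average of $\hatX+y$ and $\hatX-\varepsilon y$ with weights proportional to $\varepsilon$ and $1$. So (ii) and (iii) give
\[
\varepsilon\,\calH^\bbF(t,v,\hatX+y)+\calH^\bbF(t,\hatu,\hatX-\varepsilon y)\le(1+\varepsilon)\,\calH^*(t,\hatX)=(1+\varepsilon)\,\calH^\bbF(t,\hatu,\hatX).
\]
Rearranging, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we get
\begin{equation}\label{tangent}
\calH^\bbF(t,v,\hatX+y)-\calH^\bbF(t,\hatu,\hatX)\le\partial_x\calH^\bbF(t)[y].
\end{equation}

Now let $u\in\calA^\bbF$ have state $X$. The difference $Y:=X-\hatX$ is generated by an $L^2$-kernel, so it lies in $L^2(dt\times dP)$. Let $\theta_n(t)$ be the indicator of $\{\sup_{s\le t}|Y(s)|<n\}$. Take $v=\hatu+\theta_n(u-\hatu)$ and the bounded c\`adl\`ag process $y=\theta_nY$ in \eqref{tangent}, and integrate with respect to $dt\times dP$. The superscripts $\bbF$ drop out, because $\ell_s$ and all the factors that multiply the conditional expectations are $\F_t$-measurable for $s\le t$. Apply \eqref{riesz} on the right and let $n\to\infty$. At each time $(v,\hatX+y)$ equals $(u,X)$ or $(\hatu,\hatX)$, so dominated convergence yields
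\begin{equation}\label{integrated}
\E\int_0^T\big(\calH(t,u,X)-\calH(t,\hatu,\hatX)\big)dt\le\E\int_0^T\nabla_x\calH(t)\,Y(t)\,dt.
\end{equation}

Finally we use (i), Lemma \ref{key} with $g=\nabla_x\calH$, and \eqref{integrated}, in this order:
\begin{align*}
J(u)-J(\hatu)&\le\E\Big[\int_0^T\big(F(t,u(t),X(t))-F(t,\hatu(t),\hatX(t))\big)dt+p(T)Y(T)\Big]\\
&=\E\int_0^T\big(\calH(t,u,X)-\calH(t,\hatu,\hatX)-g(t)Y(t)\big)dt\le0.\qedhere
\end{align*}
\end{proof}

\begin{obs}
In \cite{DG}, $\calH^*$ is written as an essential supremum. For a given competitor $u$, the proof involves only countably many random paths, since we may take $\varepsilon=1/m$. It therefore applies equally if the hypotheses hold almost surely for each choice of such paths. Also, the maximum condition in \cite[Theorem 3.7]{DG} is printed with a free $x$ on its left side. We need only the case $x=\hatX$, which is the form it takes in \cite[Proposition 3.9]{DG}.
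\end{obs}

\begin{obs}
Lemma \ref{key} allows any square integrable adapted driver. The only further property of the driver that we have used is \eqref{riesz}, which the last step of the original proof needs as well. If $\partial_t\partial_xb=\partial_t\partial_x\kappa=0$, then $\nabla_x\calH(t)=\partial_x\calH(t)[1]$, and the two drivers discussed in the introduction coincide.
\end{obs}

The companion result \cite[Proposition 3.9]{DG} for the larger filtration needs no new argument.

\begin{prop}[Sufficient maximum principle with respect to $\bbG$]
Theorem \ref{suff} remains true with $\calA^\bbG$ and $\calH$ in place of $\calA^\bbF$ and $\calH^\bbF$.
\end{prop}
\begin{proof}
Lemma \ref{key} and \eqref{riesz} are stated for $\bbG$-adapted processes. The same proof thus applies, with no conditional expectations to remove.
\end{proof}

\section{Necessary maximum principles from the same identity}
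Let $\hatu\in\calA^\bbF$ and let $(p,q)$ solve \eqref{bsde}. Following \cite[Section 4]{DG}, we perturb $\hatu$ in the directions
\begin{equation}\label{beta}
\beta=\alpha\one_{(t,r]},\qquad 0\le t<r\le T,\quad\alpha\text{ bounded and $\F_t$-measurable}.
\end{equation}
All derivatives below are evaluated along $(\hatu,\hatX)$. We assume the following for every such $\beta$.
\begin{itemize}
\item[(N1)] $F,b,\kappa$ are $C^1$ in the control, $\partial_uF$ is integrable, and $(\partial_ub,\partial_u\kappa)$ is an $L^2$-kernel.
\item[(N2)] The control $\hatu+\varepsilon\beta$ is admissible for small $\varepsilon>0$. The first variation $\chi=\partial_\varepsilon X^{\hatu+\varepsilon\beta}|_{\varepsilon=0}$ exists and is generated by the $L^2$-kernel
\[
\big(\partial_xb(t,s)\chi(s-)+\partial_ub(t,s)\beta(s),\ \ \partial_x\kappa(t,s,z)\chi(s-)+\partial_u\kappa(t,s,z)\beta(s)\big).
\]
\item[(N3)] $J$ can be differentiated under the expectation, with integrable terms:
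\[
\partial_\varepsilon J(\hatu+\varepsilon\beta)|_{\varepsilon=0}=\E\Big[\int_0^T\big(\partial_xF(t)\chi(t)+\partial_uF(t)\beta(t)\big)dt+p(T)\chi(T)\Big].
\]
\end{itemize}
Condition (N3), with the integrability of its terms, and the square integrability in (N2) are not listed in \cite{DG}, but the proof there uses them. We define $\partial_u\calH(t)[\cdot]$ and $\nabla_u\calH$ by the formulas of Section 3, with $u$-derivatives in place of $x$-derivatives. The next statement is \cite[Theorem 4.1]{DG}, with both derivatives of the Hamiltonian read as gradients.

\begin{teo}[Necessary maximum principle with respect to $\bbF$]\label{nec}
Assume (H1), (H2) and (N1)--(N3). Then $\partial_\varepsilon J(\hatu+\varepsilon\beta)|_{\varepsilon=0}=0$ for all $\beta$ in \eqref{beta} if and only if
\[
m(t):=\E[\nabla_u\calH(t)\,|\,\F_t]=0\qquad dt\times dP\text{-a.e.}
\]
\end{teo}

\begin{proof}
By (N1) and (N2), $(\chi\,\partial_xb,\chi\,\partial_x\kappa)$ is an $L^2$-kernel. Together with (N3) and the Cauchy--Schwarz inequality, this shows that \eqref{riesz} holds for $y=\chi$. Its analogue for $\nabla_u\calH$ holds for the bounded process $\beta$. Lemma \ref{key} with $Y=\chi$ turns (N3) into
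\[
\partial_\varepsilon J(\hatu+\varepsilon\beta)|_{\varepsilon=0}=\E\int_0^T\big(\partial_x\calH(t)[\chi]+\partial_u\calH(t)[\beta]-\nabla_x\calH(t)\chi(t)\big)dt=\E\int_0^Tm(t)\beta(t)\,dt.
\]
The sets $(t,r]\times A$ with $A\in\F_t$ form a $\pi$-system that generates the predictable $\sigma$-algebra on $(0,T]\times\Omega$. The integrable adapted process $m$ agrees $dt\times dP$-a.e.\ with a predictable one. Hence the last integral vanishes for all $\beta$ exactly when $m=0$ a.e.
\end{proof}

\begin{prop}[Necessary maximum principle with respect to $\bbG$]
Let $\hatu\in\calA^\bbG$, and let the assumptions of Theorem \ref{nec} hold with $\calG_t$-measurable $\alpha$ in \eqref{beta}. Then its conclusion holds with $m=\nabla_u\calH$.
\end{prop}
\begin{proof}
Replace $\bbF$ by $\bbG$ in the last proof, and note that $\nabla_u\calH$ is $\bbG$-adapted.
\end{proof}

\section{The adjoint equation in a growth model with memory}
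We end with the example that settles the choice of driver. A stock is fed at rate $u$, at quadratic cost, and also grows in proportion to its accumulated past. With $T=1$, $\calU=[0,2]$ and $\kappa=0$, let
\[
X(t)=\int_0^t\big(u(s)+(t-s)X(s)\big)ds,\qquad J(u)=\E\Big[X(1)-\frac12\int_0^1u(t)^2dt\Big].
\]
The coefficients are smooth and satisfy the Lipschitz and growth conditions of \cite{DG}. The function $W(t)=\int_0^tX(s)\,ds$ solves $W''=u+W$ with $W(0)=W'(0)=0$. Hence $X(1)=\int_0^1\cosh(1-t)\,u(t)\,dt$, and
\[
J(u)=\frac12\int_0^1\cosh^2(1-t)\,dt-\frac12\,\E\int_0^1\big(u(t)-\cosh(1-t)\big)^2dt.
\]
Up to null sets, the only optimal control is $\cosh(1-t)$.

For deterministic $p$ and $q=0$ we have
\[
\calH(t,u,x)=\calH^\bbF(t,u,x)=-\frac12u_t^2+p(t)\,u_t+p(t)\int_0^tx_s\,ds.
\]
This is affine in $x$. If $p$ takes values in $\calU$, then $\hatu=p$ satisfies (i)--(iii) of Theorem \ref{suff}. Everything thus depends on the equation that determines $p$.

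The gradient is $\nabla_x\calH(t)=\int_t^1p(s)\,ds$. With this driver, \eqref{bsde} is solved by $p(t)=\cosh(1-t)$, and Theorem \ref{suff} returns the optimal control.

Evaluation on the constant path gives instead $\partial_x\calH(t)[1]=t\,p(t)$. With this driver the solution is $p(t)=e^{(1-t^2)/2}$, which also takes values in $\calU$. The control $\hatu=p$ then satisfies (i)--(iii) but is not optimal. The sufficient principle is therefore false under that reading.

\end{document}
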